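# Feedback Arc Set and Maximum Temporal Satisfiability Are NP-Hard on Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxSTP asks for a largest consistent subset of a collection of simple temporal constraints. For bounded coefficients it is solvable in polynomial time on instances of bounded treewidth, and Fichte et al. raised the question of extending this to clique-width or twin-width. We show that neither extension exists unless P = NP. This holds even when the width takes the directions and relations of the constraints into account and the only relation is $x-y\le-1$, in which case the problem is Feedback Arc Set.

We prove that Feedback Arc Set is polynomial-time solvable on digraphs of directed clique-width at most 2 and NP-hard on digraphs of directed clique-width 3. It is also NP-hard on *tournaments* of linear clique-width at most 29, and even on tournaments described by words over a fixed 28-letter alphabet. Finally, we classify all finite STP languages, for instances without repeated constraints that are given with a clique-width expression. If every binary relation of the language is reflexive, then the problem is in XP parameterized by the width. Otherwise it is NP-hard already at width 6.

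## 1 Introduction

An instance of the *simple temporal problem* (STP) [9] bounds time points, and differences between time points, by integer constants. Consistency can be checked in polynomial time, but finding a largest consistent subset of the constraints is NP-hard. Fichte, Groven, Jonsson, Lagerkvist and de Vlas [11] studied the parameterized complexity of this problem, MaxSTP. They gave an FPT algorithm for vertex cover size combined with the magnitude $k$ of the constants. They also gave an algorithm that is polynomial in $k$ and the input size for every fixed treewidth. They closed by proposing clique-width and twin-width as candidates for more general XP algorithms. Unlike treewidth, these parameters can be small on dense networks, such as those where every task of one group must precede every task of another.

The question needs some care. With the single relation $x-y\le-1$, MaxSTP is the complementary form of Karp's Feedback Arc Set problem (FAS) [15, 11]. FAS is NP-hard on tournaments [1, 4, 5], whose primal graphs are complete, so the clique-width of the primal graph is of no use. The width must instead describe the constraints themselves, including their directions. For FAS this gives *directed clique-width* [7].

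There is good reason to hope for an algorithm under this parameter. It makes directed feedback *vertex* set fixed-parameter tractable [6], and it fares better than measures such as DAG-width on almost all digraph problems examined by Ganian et al. [12]. Wanke's method for Max Cut [24] gives XP algorithms for binary MaxCSPs over any fixed finite domain. To our knowledge, however, the status of FAS was unknown. It is FPT for undirected treewidth [2] and NP-hard for DAG-width 4 [17]. Recent work proves hardness for rank aggregation with three voters and for their majority tournaments [21, 22]. None of these results covers bounded clique-width. Kim, Kwon and Lee [16] point out that the logical meta-theorem for clique-width does not directly handle FAS, even on semi-complete digraphs.

We first determine the exact threshold (Section 3). FAS is polynomial-time solvable at directed clique-width 2 and NP-hard at directed clique-width 3. The reduction shows that three labels can express single-machine scheduling with concave costs. Arbitrary costs are then made concave by adding terms whose sum is the same for all schedules. The hard digraphs also have bounded shrub-depth, the dense counterpart of tree-depth.

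We then turn to tournaments (Section 4), where every pair of time points is constrained. We prove NP-hardness for linear clique-width at most 29. In fact, our tournaments are words over a fixed alphabet, and one fixed table orients each pair of positions according to its two letters. This strengthens the theorem of Alon, of Charbit, Thomassé and Yeo, and of Conitzer.

Section 5 extends the picture to every finite STP language, for instances without repeated constraints that come with a clique-width expression. If every binary relation allows its arguments to be equal, then the problem reduces to a finite domain and is in XP. Any other binary relation causes NP-hardness on its own at width at most 6. MaxSTP thus joins problems such as Cluster Editing [18] and Capacitated Vertex Cover [19] that are hard at constant clique-width. Section 6 draws the consequences for Allen's algebra and RCC-8.

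## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Digraphs have no loops and no parallel arcs. A *digon* is a pair of opposite arcs.

### 2.1 Relations and Constraint Languages

We use the notation of [11]. The language $\mathbf S$ consists of the relations
$$B_{a,b}=\{(x,y): a\le x-y\le b\}\qquad\text{and}\qquad U_{a,b}=\{x: a\le x\le b\},$$
where $a\in\mathbb Z\cup\{-\infty\}$, $b\in\mathbb Z\cup\{\infty\}$, $a\le b$, and at least one endpoint is finite. The *magnitude* of a relation is the largest absolute value of a finite endpoint. The relation $B_{a,b}$ is reflexive exactly when $a\le0\le b$. Satisfiable instances have integer solutions [9], so all assignments are integer-valued. For $\Gamma\subseteq\mathbf S$ we consider the following problem.

> **MaxCSP($\Gamma$)**
> *Input:* Variables $V$, constraints $C$ over $\Gamma$, and an integer $m$.
> *Question:* Does some $\varphi:V\to\mathbb Z$ satisfy at least $m$ constraints?

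MaxSTP is MaxCSP($\mathbf S$). The *cost* of an assignment is the number of constraints it violates. We only consider instances in which no constraint is repeated.

Suppose that $B_{a,b}$ is not reflexive. Since $B_{a,b}(x,y)$ is equivalent to $B_{-b,-a}(y,x)$, we may assume that $1\le a\le b\le\infty$. A digraph then describes an instance, where an arc $u\to v$ stands for
$$a\le\varphi(v)-\varphi(u)\le b. \tag{1}$$
If $b=\infty$, then a set of arcs is satisfiable if and only if it is acyclic. Minimizing the cost is then the following problem.

> **Feedback Arc Set (FAS)**
> *Input:* A digraph $D$ and an integer $c$.
> *Question:* Is there a linear ordering of $V(D)$ with at most $c$ backward arcs?

### 2.2 Clique-Width

A *$w$-expression* builds an instance whose variables carry labels from $[w]$. It uses four operations.

1. Create a labelled variable, together with any constraints that involve only this variable.
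2. Take the disjoint union of two instances.
3. Change every label $i$ to $j$.
4. *Join* two different labels $i,j$ by a binary relation $R$: add $R(x,y)$ for all $x$ labelled $i$ and $y$ labelled $j$, unless it is already present.

An expression is *linear* if every union has a single variable as one operand. The *(linear) clique-width* is the least $w$ for which a (linear) $w$-expression exists. For digraphs this is directed clique-width [7], and it is unchanged when all arcs are reversed. It is an upper bound on the clique-width of the primal graph. Classes of bounded clique-width have bounded twin-width [3].

All our reductions output an expression along with the instance. Their source problems are NP-hard by [14].

### 2.3 Vertex Weights

A *weighted digraph* has positive integer vertex weights $\omega$, and violating an arc $u\to v$ costs $\omega(u)\omega(v)$. Its *expansion* replaces each vertex $v$ by $\omega(v)$ copies, and each arc $u\to v$ by all arcs from copies of $u$ to copies of $v$. Expansion does not increase the (linear) clique-width, because the copies can be created consecutively with the same label. The following blow-up argument is standard (cf. [1, 5]).

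**Lemma 1.** *Under (1), a weighted digraph and its expansion have the same minimum cost. For FAS, this remains true if the copies of each vertex are made into a transitive tournament.*

*Proof.* Giving every copy the value of its original preserves the cost. For FAS, list the copies consecutively and in their transitive order.

Conversely, take an assignment of the expansion and choose one copy of each vertex, uniformly and independently. The expected weighted cost of the resulting assignment equals the number of violated arcs between copies of different vertices. Some choice costs at most this much. ∎

We may therefore use polynomially bounded weights freely.

## 3 Three Labels Suffice for Hardness

With two labels, digons are the only source of inconsistency.

**Theorem 2.** *In a digraph of directed clique-width at most 2, the minimum number of backward arcs equals the number of digons. In particular, FAS is solvable in polynomial time on these digraphs.*

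*Proof.* Every ordering has exactly one backward arc in each digon. It therefore suffices to show that the arcs outside digons form an acyclic digraph.

Suppose that they contain a directed cycle $Z$. The smallest subexpression containing all vertices of $Z$ is a union, and some arc $u\to v$ of $Z$ runs between its operands. This arc is added by a later join. Vertices with equal labels keep equal labels, so $u$ and $v$ have different labels at the union.

Let $X\ni u$ and $Y\ni v$ be the two label classes at that point. The join that adds $u\to v$ supplies every arc from $X$ to $Y$. But $Z$ lies in $X\cup Y$, so it contains an arc from $Y$ to $X$. That arc belongs to a digon, a contradiction. ∎

For three labels, we reduce from the following problem.

> **3-Partition**
> *Input:* Positive integers $s_1,\dots,s_{3m},Q$ in unary, with $Q/4<s_i<Q/2$ and $\sum_i s_i=mQ$.
> *Question:* Can the $s_i$ be partitioned into $m$ groups, each of sum $Q$?

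We use its usual formulation as a scheduling problem with separator jobs [14]. There is one job of length $s_i$ for each $i$, and there are $m-1$ *separators* of length 1. Let $p_j$ be the length of job $j$, and let $P=\sum_jp_j$. In an ordering of the jobs, the *completion time* $t_j$ is the total length of the jobs up to and including $j$.

Set $g_j(t)=1$ if $j$ is the $h$th separator and $t\ne h(Q+1)$. Set $g_j(t)=0$ in all other cases. The required partition exists if and only if some ordering has $\sum_jg_j(t_j)=0$.

The next lemma replaces these penalties by concave functions.

**Lemma 3.** *One can compute in polynomial time an integer $\Theta$ and integers $0\le\mu_{j,\tau}=O(P^2)$, for all jobs $j$ and $\tau\in[P]$, such that every ordering of the jobs satisfies*
$$\sum_j\sum_{\tau=1}^{P}\mu_{j,\tau}\min(t_j,\tau)=\Theta+\sum_jg_j(t_j).$$

*Proof.* Let $q(t)=2Pt-t^2$, and define
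$$f_j(t)=g_j(t)+\sum_{i=0}^{p_j-1}q(t-i)\qquad(0\le t\le P).$$
For $t\in[P]$, the slope $\sigma_j(t)=f_j(t)-f_j(t-1)$ satisfies
$$\sigma_j(t)=g_j(t)-g_j(t-1)+\sum_{i=0}^{p_j-1}\bigl(2(P-t+i)+1\bigr).$$
Hence $0\le\sigma_j(t)=O(P^2)$. For $1\le t<P$ we also have
$$\sigma_j(t)-\sigma_j(t+1)=2p_j+2g_j(t)-g_j(t-1)-g_j(t+1)\ge0.$$
Put $\mu_{j,\tau}=\sigma_j(\tau)-\sigma_j(\tau+1)$ for $\tau<P$, and $\mu_{j,P}=\sigma_j(P)$. Then
$$\sum_{\tau=1}^P\mu_{j,\tau}\min(t,\tau)=f_j(t)-f_j(0),$$
because both sides vanish at $t=0$ and increase by $\sigma_j(t)$ from $t-1$ to $t$.

In every ordering, the sets $\{t_j-p_j+1,\dots,t_j\}$ partition $[P]$. Thus $\sum_jf_j(t_j)=\sum_jg_j(t_j)+\sum_{t=1}^Pq(t)$. The lemma follows with $\Theta=\sum_{t=1}^Pq(t)-\sum_jf_j(0)$. ∎

It remains to realize each term $\min(t_j,\tau)$ by backward arcs. Expressing completion times by counting inversions between two classes of objects is familiar from scheduling (cf. [25]). We add a precedence constraint that can be broken at price $\tau$.

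**Theorem 4.** *FAS is NP-hard on digon-free digraphs that are given with a 3-expression.*

*Proof.* For each job $j$, create a vertex $v_j$ of weight $p_j$. For each $\tau\in[P]$, attach $\mu_{j,\tau}$ *legs* to it. A leg is a path $v_j\to y\to z$, where $y$ is a new vertex of weight $\tau$ and $z$ is a new vertex of weight 1. Finally, add an arc from the last vertex of every leg to every job vertex. The total weight is polynomial in $P$, and there are no digons.

To obtain a 3-expression, label job vertices by 1, middle vertices by 2 and last vertices by 3. Build the arc $y\to z$ of each leg separately. For each $j$, take the union of $v_j$ with the arcs $y\to z$ of its legs and join 1 to 2. Then take the union over all jobs and join 3 to 1.

Fix an ordering of the job vertices, and consider a leg $v_j\to y\to z$ with $\omega(y)=\tau$. Charge to this leg all arcs incident with $y$ or $z$. Every arc is charged to exactly one leg. There are two cases.

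- If $z$ comes after $v_j$, then $z\to v_i$ is backward for every job $i$ up to and including $j$. The leg costs at least $t_j$. It costs exactly $t_j$ if $y,z$ are placed, in this order, after $v_j$ and before any later job vertex.
- If $z$ comes before $v_j$, then one of $v_j\to y$ and $y\to z$ is backward. The leg costs at least $\tau$. It costs exactly $\tau$ if $z$ precedes all job vertices and $y$ follows them all.

There are no arcs between the new vertices of different legs, so these choices are independent. The cheapest extension of the job ordering therefore costs $\sum_{j,\tau}\mu_{j,\tau}\min(t_j,\tau)$. By Lemma 3, the minimum cost is at most $\Theta$ if and only if the 3-Partition instance is a yes-instance. Lemma 1 removes the weights. ∎

The expanded digraph has a fixed hierarchy with four levels: the root, the jobs, the legs and the vertices. Here the copies of $v_j$ form one extra group at the level of the legs. The arc between two vertices is determined by their labels and the level of their lowest common ancestor. This is a tree-model of depth 3 with three colours, so the hard digraphs have bounded shrub-depth [13].

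## 4 Hardness on Tournaments

The proof of Theorem 4 relies on different legs not interacting. In a tournament, all pairs interact. The reductions in [1, 4] make unwanted pairs cancel by orienting them pseudorandomly, which we cannot afford at bounded clique-width. We instead separate the interactions by scale.

We use a directed version of Petkovšek's letter graphs [23]. Let $\Sigma$ be a finite alphabet and let $F\subseteq\Sigma^2$. A word $\sigma_1\cdots\sigma_L$ defines an *$F$-tournament* on $[L]$ as follows: for $i<j$, the arc is $i\to j$ if $(\sigma_i,\sigma_j)\in F$, and $j\to i$ otherwise.

Such a tournament has a linear $(|\Sigma|+1)$-expression. Create each position with a spare label, join it to the earlier letter classes, and relabel it by its letter.

### 4.1 Layers and Brackets

Let $T$ be a weighted tournament of total weight $W$. To *add a layer* $X$, we extend $T$ to a tournament on $V(T)\cup X$. We multiply all old weights by $K=(W+|X|)^2$ and give the vertices of $X$ weight 1.

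For an ordering of the new tournament, define the following quantities using the weights before multiplication.

- $\alpha$ is the cost of the induced ordering of $T$.
- The *insertion cost* of $x\in X$ is the total weight of the old vertices joined to $x$ by a backward arc. We let $\beta$ be the sum of all insertion costs.
- $\gamma$ is the number of backward arcs inside $X$.

**Lemma 5.** *The ordering costs $K^2\alpha+K\beta+\gamma$, where $0\le\beta,\gamma<K$. Hence it is optimal if and only if it minimizes $(\alpha,\beta,\gamma)$ lexicographically. The new total weight is at most $(W+|X|)^3$.*

*Proof.* The cost formula follows from the definition of the weights. We have $\beta\le W|X|<K$ and $\gamma\le\binom{|X|}{2}<K$. The new total weight is $KW+|X|$. ∎

Once $T$ is ordered, the insertion cost of $x$ depends only on the gap of this ordering that $x$ occupies. Thus $\beta$ is minimized by placing each new vertex in one of its cheapest gaps.

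A *bracket* is a pair $(\ell,r)$ of vertices with a common weight $\omega$. It *attracts* $x$ if $\ell\to x\to r$, and it *repels* $x$ if $r\to x\to\ell$. Suppose that one of these holds and that $\ell$ precedes $r$. The contribution of the bracket to the insertion cost of $x$ is then
$$\begin{cases}\omega&\text{if $x$ is not between $\ell$ and $r$},\\0&\text{if $x$ is between them and is attracted},\\2\omega&\text{if $x$ is between them and is repelled.}\end{cases}\tag{2}$$

We now build a tournament whose optimal orderings represent all strings of $N$ bits. Throughout this section, $\equiv$ denotes congruence modulo 2.

For $h\in[4]$, layer $h$ consists of brackets $(\ell^h_p,r^h_p)$, $p\in[N]$. It induces the transitive tournament with order $\ell^h_1,r^h_1,\dots,\ell^h_N,r^h_N$. The brackets with index $p$ form *cell* $p$.

- $T_1$ is layer 1 with unit weights.
- For $h=2,3,4$, we obtain $T_h$ by adding layer $h$ to $T_{h-1}$. An old bracket of cell $q$ attracts both $\ell^h_p$ and $r^h_p$ if $q\equiv p$, and repels both otherwise.
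- We obtain $T_5$ by adding a layer $y_1,\dots,y_N$, transitive in this order. The vertex $y_p$ is attracted by the layer-1 brackets of cells $q\equiv p$, and repelled by all other brackets.

**Lemma 6.** *The optimal orderings of $T_5$ are exactly the $2^N$ orderings that list, for $p=1,\dots,N$ in turn, one of the two blocks*
$$\ell^1_p\;y_p\;\ell^2_p\,\ell^3_p\,\ell^4_p\;r^4_p\,r^3_p\,r^2_p\;r^1_p\qquad\text{and}\qquad\ell^1_p\;\ell^2_p\,\ell^3_p\,\ell^4_p\;r^4_p\,r^3_p\,r^2_p\;y_p\;r^1_p.$$

*Proof.* We first show by induction on $h\le4$ that $T_h$ has a unique optimal ordering, which lists $\ell^1_p\cdots\ell^h_p\,r^h_p\cdots r^1_p$ for $p=1,\dots,N$. This is clear for $h=1$.

Let $h>1$. By Lemma 5, an optimal ordering of $T_h$ extends that of $T_{h-1}$. By (2), the cheapest gaps for a new vertex of index $p$ are exactly the innermost gaps of the cells $q\equiv p$. Placing $\ell^h_p,r^h_p$ in this order in the innermost gap of cell $p$ minimizes $\beta$ and gives $\gamma=0$.

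Every optimal ordering therefore uses only cheapest gaps and lists the new layer in its transitive order. The cell containing $\ell^h_{p+1}$ is no earlier than the cell containing $r^h_p$. It has the opposite parity, so it is strictly later. There are $N$ indices and only $N$ cells, so both vertices of index $p$ lie in cell $p$. This completes the induction.

In the optimal ordering of $T_4$, the cheapest gaps for $y_p$ are those inside the layer-1 bracket and outside the layer-2 bracket of a cell $q\equiv p$. The same counting argument puts $y_p$ in cell $p$. The choice between the two gaps of that cell affects none of $\alpha,\beta,\gamma$. ∎

The layers are aligned only by parity and counting, since the arcs between different layers never compare two indices. We can therefore shift the layers against each other when we write the tournament as a word. This will let one vertex address two distant cells.

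### 4.2 The Reduction

We reduce from the following problem.

> **Set Splitting**
> *Input:* Nonempty sets $S_1,\dots,S_m\subseteq[n]$.
> *Question:* Is there a map $[n]\to\{0,1\}$ that is non-constant on every $S_j$?

**Theorem 7.** *There are an alphabet $\Sigma$ with 28 letters and a fixed set $F\subseteq\Sigma^2$ such that FAS is NP-hard on $F$-tournaments given by their words. In particular, FAS is NP-hard on tournaments of linear clique-width at most 29.*

*Proof.* By adding an unused element if necessary, assume that $n$ is odd. We first make one copy of the ground set for each $S_j$, in the style of [20].

Let $N=nm$. *Row* $j$ consists of the cells $(j-1)n+1,\dots,jn$. For $i\in[n]$, cell $(j-1)n+i$ is *marked* if $i\in S_j$. Let $M_j$ be the set of marked cells in row $j$, and let
$$E=\bigl\{\{p,p+n\}:1\le p\le N-n\bigr\}\cup\{M_1,\dots,M_m\}.$$
A map $\chi:[N]\to\{0,1\}$ splits all pairs $\{p,p+n\}$ exactly when each row is the complement of the previous one. Complementation preserves splitting. Hence we have a yes-instance if and only if some $\chi$ splits every member of $E$.

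*Construction.* We obtain $T_6$ from $T_5$ by adding a layer with two *tokens* $x_e^+,x_e^-$ for each $e\in E$. To define the arcs, we give every vertex a *key*.

- Both vertices of the bracket of cell $q$ in layer $1,2,3,4$ have key $q-\frac13$, $q+\frac13$, $q-n-\frac13$, $q-n+\frac13$, respectively.
- The vertex $y_q$ has key $q$.
- The tokens of $\{p,p+n\}$ have key $p$, and those of $M_j$ have key $(j-1)n+\frac12$.

The *word order* sorts the vertices by key. It puts $\ell$ before $r$ in each bracket and breaks other ties arbitrarily. A token never ties with a bracket.

Arcs between tokens follow the word order. We add $y_q\to x_e^+$ for odd $q$ and $x_e^+\to y_q$ for even $q$. For $x_e^-$ these directions are reversed.

Each bracket attracts a token under the condition in Table 1 and repels it otherwise.

| Token of | Cell $q$ | Layer 1 | Layer 2 | Layer 3 | Layer 4 |
|---|---|---|---|---|---|
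| $\{p,p+n\}$ | $q\equiv p$ | earlier | later | always | always |
| $\{p,p+n\}$ | $q\not\equiv p$ | always | always | earlier | later |
| $M_j$ | any | later | $q$ is marked | earlier | always |

*Table 1: When a bracket of cell $q$ attracts a token. "Earlier" and "later" give the position of the bracket relative to the token in the word order.*

The conditions in the first line all hold exactly when $q=p$. Those in the second line all hold exactly when $q=p+n$, and this cell has the required parity because $n$ is odd. Those in the third line all hold exactly when $q$ is marked and $(j-1)n<q\le jn$. Thus
$$\text{all four brackets of cell $q$ attract $x_e^\pm$ if and only if $q\in e$.}\tag{3}$$

*The word.* We assign letters as follows.

- A bracket vertex records its layer, its side ($\ell$ or $r$) and the parity of its cell. In layer 2 it also records whether the cell is marked. This uses 20 letters.
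- The vertex $y_q$ records the parity of $q$ (2 letters).
- A token of $\{p,p+n\}$ records its sign and the parity of $p$ (4 letters).
- A token of $M_j$ records its sign (2 letters).

Inside each of the six layers, all arcs follow the word order. An arc between a token and a bracket vertex is determined by their letters and their word order, through Table 1. Every other arc is determined by the two letters alone. These rules do not depend on the input, so they define a fixed set $F$.

Equal letters belong to the same layer, so $F$ contains every pair $(\sigma,\sigma)$. Write down the letters in word order, repeating the letter of each vertex as many times as its weight. The resulting $F$-tournament is the expansion of $T_6$ with transitive tournaments on the copies. By Lemma 1 it has the same minimum cost as $T_6$. We added five layers of size $O(N)$ to $T_1$, so by Lemma 5 the word has polynomial length.

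*Correctness.* By Lemma 5, an optimal ordering of $T_6$ extends one of the orderings in Lemma 6. Call the gap between $\ell^4_p$ and $r^4_p$ the *centre* of cell $p$. Set $\chi(p)=1$ if $p$ is odd and $y_p$ follows the centre, or if $p$ is even and $y_p$ precedes it. Set $\chi(p)=0$ otherwise. This is a bijection between the optimal orderings of $T_5$ and the maps $\chi:[N]\to\{0,1\}$.

Fix such an ordering. Let $\Omega$ be the sum of the four bracket weights of a cell in $T_5$, which is the same for all cells. By (2) and (3), the brackets contribute at least $(N-1)\Omega$ to the insertion cost of $x_e^\pm$. Equality holds exactly at the centres of the cells in $e$.

Every bracket of $T_5$ has weight greater than $N$, so any other gap exceeds this bound by more than $N$. The vertices $y_q$ contribute between 0 and $N$ in total. Hence every cheapest gap for $x_e^\pm$ is the centre of some cell $p\in e$.

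Suppose that $x_e^+$ is at the centre of cell $p$. For $q\ne p$, its arc with $y_q$ is backward exactly when $q<p$ is even or $q>p$ is odd. The number of such $q$ is
$$\bigl(\lceil p/2\rceil-1\bigr)+\bigl(\lceil N/2\rceil-\lceil p/2\rceil\bigr)=\lceil N/2\rceil-1.$$
Its arc with $y_p$ is backward exactly when $\chi(p)=1$. The vertices $y_q$ thus contribute $\lceil N/2\rceil-1+\chi(p)$. For $x_e^-$ in the same gap, they contribute $N$ minus this number. The minimum insertion costs of the two tokens of $e$ therefore sum to
$$2(N-1)\Omega+N+\min_{p\in e}\chi(p)-\max_{p\in e}\chi(p).$$

Put $\beta^*=|E|\,\bigl(2(N-1)\Omega+N-1\bigr)$. For the ordering given by $\chi$, the least possible $\beta$ is $\beta^*$ plus the number of sets in $E$ that $\chi$ does not split.

Let $\alpha^*$ be the minimum cost of $T_5$, which we can compute using Lemma 6. Let $K$ be the multiplier used for the token layer. By Lemma 5, the minimum cost of $T_6$ is less than $K^2\alpha^*+K(\beta^*+1)$ if and only if some $\chi$ splits every member of $E$. ∎

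## 5 A Classification of STP Languages

Theorem 4 covers every non-reflexive relation $B_{a,b}$ with an infinite endpoint. We now treat the remaining relations.

### 5.1 NP-hardness

A set $S$ of integers is a *Sidon set* if every nonzero difference $s-s'$ of two of its elements determines the pair $(s,s')$. Such sets were used for temporal lower bounds in [8, 11].

We use the set $\{i+2\nu i^2:i\in[\nu]\}$, which has $\nu$ elements. The sum of its $i$th and $j$th elements determines first $i+j$, then $i^2+j^2$, and hence $\{i,j\}$. This implies the Sidon property.

**Theorem 8.** *For all integers $1\le a\le b$, MaxCSP($\{B_{a,b}\}$) is NP-hard on instances given with a linear 6-expression.*

*Proof.* We reduce from Max Cut, which asks whether a graph $G$ on $[n]$ has a cut with at least $c$ edges. We may assume that $G$ has an edge. Arcs are interpreted as in (1).

*Construction.* Let $d=2ab$. A *link* from $u$ to $v$ consists of two internally disjoint directed paths from $u$ to $v$, the first with $2b$ arcs and the second with $2a$ arcs. The first path forces $\varphi(v)-\varphi(u)\ge d$, and the second forces $\varphi(v)-\varphi(u)\le d$. Thus a link is satisfied exactly when $\varphi$ increases by $a$ along every arc of the first path and by $b$ along every arc of the second.

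Let $\rho=n^2+1$ and $\lambda=n+2$. Let $S$ be the Sidon set above with $2\rho|E(G)|$ elements, and let $L=\lambda\max S$. For each $i\in[n]$, create a *rod*, consisting of vertices $u_{i,0},\dots,u_{i,L}$ and a link from each of them to the next. For $t<L$, let $u'_{i,t}$ be the successor of $u_{i,t}$ on the first path of its outgoing link. The satisfying assignments of rod $i$ correspond to *offsets* $h_i\in\mathbb Z$, with
$$\varphi(u_{i,t})=h_i+dt,\qquad\varphi(u'_{i,t})=h_i+dt+a.$$

Partition $S$ into sets $S_{ij}$ of size $\rho$, one for each ordered pair $(i,j)$ with $\{i,j\}\in E(G)$. For $s\in S_{ij}$, call $u_{i,\lambda s}$ the *sender* of $s$ and $u'_{j,\lambda s-n}$ the *receiver* of $s$. Add a *cross arc* from every sender to every receiver. Give senders and receivers weight 1, and all other vertices weight $|S|^2+1$.

We have $\lambda s-n\equiv2\pmod\lambda$ and $\lambda\ge4$, so no rod arc joins a sender and a receiver. Nor does a rod arc join two senders or two receivers. Hence each rod arc costs more than all $|S|^2$ cross arcs together.

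*Width.* We use three permanent labels, for senders, receivers and other vertices, and three working labels. A vertex gets its permanent label as soon as all its rod arcs are present.

To build a link from $u$ to $v$, keep $u$ on one working label and grow the first path using the other two. Then keep $v$ on its working label, grow the second path from $u$ in the same way, and join its last internal vertex to $v$. When all rods are complete, one join adds the cross arcs. This is a linear 6-expression.

We claim that $G$ has a cut with at least $c$ edges if and only if some assignment costs at most $|S|^2-\rho c$. Suppose that all rods are satisfied. The arc from the sender of $s$ on rod $i$ to the receiver of $s'$ on rod $j$ is then satisfied exactly when
$$0\le h_j-h_i-d\bigl(\lambda(s-s')+n\bigr)\le b-a.\tag{4}$$

*Forward direction.* Give offset 0 to one side of the cut and offset $dn$ to the other. For each cut edge with $h_j-h_i=dn$, condition (4) holds for all $s=s'\in S_{ij}$. At least $\rho c$ cross arcs are satisfied.

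*Backward direction.* An assignment of the stated cost satisfies all rods and at least $\rho c$ cross arcs. Since $b-a<d$, for each ordered pair $(i,j)$ at most one value of $s-s'$ satisfies (4). By the Sidon property, at most $n^2<\rho$ satisfied cross arcs have $s\ne s'$.

Call an edge $\{i,j\}$ of $G$ *good* if $dn\le|h_i-h_j|\le dn+b-a$. The satisfied cross arcs with $s=s'$ number exactly $\rho$ for each good edge. There are therefore at least $c$ good edges.

Suppose that good edges form an odd cycle. The offset differences along it sum to zero. This sum is also within $n(b-a)<dn$ of an odd multiple of $dn$, which is impossible. The good edges thus form a bipartite graph, and $G$ has a cut with at least $c$ edges.

Lemma 1 removes the weights. ∎

### 5.2 XP Algorithm

For reflexive relations, a small domain suffices. We can then use the counting method of Wanke [24] (see also [18]).

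**Theorem 9.** *Consider a MaxSTP instance with $n$ variables in which all binary relations are reflexive and all unary relations have magnitude at most $k$. Given a $w$-expression, it can be solved in time $(n+1)^{O(w(k+1))}$ times a polynomial in the input size.*

*Proof.* Let $\kappa(x)=\max(-k,\min(k,x))$. The difference $\kappa(x)-\kappa(y)$ lies between 0 and $x-y$, so $\kappa$ preserves every reflexive $B_{a,b}$. It preserves the unary relations because it is monotone and fixes their finite endpoints. Some optimal assignment therefore takes its values in $\{-k,\dots,k\}$.

Suppose that a join covers a constraint already added by an earlier join. Label classes never split, so it covers all constraints of that earlier join, which can be deleted. We may thus assume that each constraint is added exactly once.

The *profile* of an assignment is the table $(n_{i,t})$ that counts the variables with label $i$ and value $t$. There are at most $(n+1)^{w(2k+1)}$ profiles. For each subexpression and each profile, we compute the largest number of constraints satisfied by an assignment with that profile.

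- For a single variable, we try every value.
- For a union, we maximize over pairs of profiles with the required sum.
- For a relabelling, we maximize over the profiles that merge into the required one.
- A join of $i,j$ by $R$ keeps the profile and adds $\sum_{(t,t')\in R}n_{i,t}n_{j,t'}$.

The optimum is the largest value at the root. ∎

Together, these results give a dichotomy.

**Theorem 10.** *Let $\Gamma\subseteq\mathbf S$ be finite, and consider instances without repeated constraints that are given with a $w$-expression.*

1. *If every binary relation in $\Gamma$ is reflexive, then MaxCSP($\Gamma$) is in XP parameterized by $w$.*
2. *Otherwise, MaxCSP($\Gamma$) is NP-hard already for $w=6$.*

*Proof.* The first case is Theorem 9 with a constant $k$. In the second case, choose a non-reflexive binary relation and write it in the form (1). Apply Theorem 4 if $b=\infty$, and Theorem 8 otherwise. ∎

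## 6 Consequences for Qualitative Reasoning

Fichte et al. [11] observe that treewidth separates qualitative from quantitative reasoning. MaxCSP for Allen's interval algebra and for RCC-8 is FPT under this parameter, whereas MaxSTP is W[1]-hard even at magnitude 1. Under clique-width, all three problems are NP-hard at constant width.

**Corollary 11.** *Let $R$ be a strict partial order with arbitrarily long finite chains. Then MaxCSP($\{R\}$), over the domain of $R$, is NP-hard on digraphs of directed clique-width 3 and on tournaments of linear clique-width at most 29.*

*Proof.* A set of $R$-constraints that contains a directed cycle is unsatisfiable. An acyclic set is satisfied by mapping a topological ordering onto a chain. The problem is therefore equivalent to FAS, and Theorems 4 and 7 apply. ∎

This covers the relation *precedes* of Allen's algebra and the relation *non-tangential proper part* of RCC-8. In each calculus, a single basic relation is enough for hardness.

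## 7 Concluding Remarks

Unless P = NP, MaxSTP has no XP algorithm parameterized by magnitude together with clique-width, linear clique-width, shrub-depth or twin-width. For FAS, hardness begins exactly at directed clique-width 3, and it persists on tournaments of bounded linear clique-width.

We do not claim that the constants 29 and 6 are optimal. In particular, is FAS hard on tournaments of clique-width 3? It would also be useful to know which languages in the first case of Theorem 10 admit FPT algorithms. Finally, our reductions create very small relative gaps and give no constant-factor inapproximability. DeHaan and Lee [10] recently obtained approximation schemes for CSPs on graphs of bounded rank-width. We leave open whether the minimum number of *violated* temporal constraints can be approximated equally well at bounded clique-width.
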